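# Minimax limits of semi-supervised inference for treatment heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled records lower the asymptotic variance of estimators of the total and the explained treatment heterogeneity (TTH and ETH). We show that they can also change the rate, and we determine how many are needed. Suppose that outcomes are bounded, overlap holds, and the covariates take $d$ values, divided equally among $p$ strata, with arbitrary probabilities. Given $N$ covariate–treatment records, of which $n$ have outcomes, the minimax root mean squared error for the heterogeneity explained by the strata is of order
$$
\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt p}{n}+\frac{d}{N\log\{e+nd/(N\sqrt p)\}}\Big\}.
$$
The TTH is the case $p=d$. Without unlabeled records it is root-$n$ estimable exactly when $d=O(\sqrt n\log n)$. In general the exact conditions are $d=O(n)$ and $N\gtrsim d\sqrt n/\log(e+n/d)$, and their little-$o$ versions characterize when the usual linear expansion is attainable uniformly. We also give sharp rates for balanced randomized trials with covariate-only unlabeled records. These cover stratified working models, and Hölder effects of smoothness at most one under an arbitrary covariate distribution.

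## 1 Introduction

Whether treatment should be personalized depends on how much its effect varies with the covariates. Write $A\in\{0,1\}$ for the treatment, $X$ for the covariates, and $Y=Y(A)$ for the outcome. The conditional average treatment effect (CATE) is $\tau(x)=E[Y(1)-Y(0)\mid X=x]$. Its variance is the total treatment heterogeneity (TTH). The variance of its projection on a working model is the explained treatment heterogeneity (ETH).

Anniwaer and Zhang (2025) estimate both parameters from $n$ labeled records $(X,A,Y)$ and $N-n$ unlabeled records $(X,A)$. In their theory, unlabeled records reduce the variance and relax the conditions on the outcome regressions. They do not relax the condition that the CATE, or its working model, be learned with squared error $o_p(n^{-1/2})$. For an unrestricted CATE on $d$ covariate cells, this requires $d=o(\sqrt n)$ however large $N$ is. We ask how far beyond this point inference can go, and at what cost in unlabeled records.

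Supervised inference on the TTH is studied by Levy et al. (2021), Hines et al. (2022), Sanchez-Becerra (2023) and Yu (2026). Kennedy et al. (2024) and Liu and Neykov (2026) give minimax rates for the CATE itself. In non-causal linear models, Cai and Guo (2020) and Kong and Valiant (2018) use unlabeled covariates to estimate the explained variance. The latter show that, when the covariance is known, labels numbering about the square root of the dimension suffice. Kim et al. (2024) give local asymptotic lower bounds for semi-supervised U-statistics.

The closest work concerns large alphabets. For the supervised average treatment effect (ATE) with $d$ cells, Zeng et al. (2024) prove the lower bound $n^{-1/2}+d/(n\log n)$ and the upper bound $n^{-1/2}+d/n$. To our recollection, matching ATE bounds, including with outcome-free records, were announced in 2026 by the CausalSmith project; we claim nothing new about the ATE. Han et al. (2016) estimate the $\chi^2$-divergence, which has the same algebraic form as our target, from two independent samples under a growing bound on the likelihood ratio. We use the polynomial approximation and moment matching methods of this literature (Jiao et al., 2015; Wu and Yang, 2016). We know of no earlier minimax rate for the TTH or the ETH with many cells, even when $N=n$.

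**Main contribution.** All results assume bounded outcomes and overlap.

(a) For discrete covariates with equally many cells per stratum, we find the minimax rate up to constants for all $n$, $N$, $p$ and $d$ (Theorem 1). With enough unlabeled records, the TTH can be estimated consistently for $d=o(n^2)$, compared with $d=o(n\log n)$ without them.

(b) The linear expansion behind the TTH limit theorem of Anniwaer and Zhang (2025) is attainable uniformly if and only if $d=o(n)$ and $d\sqrt n=o\{N\log(e+n/d)\}$ (Theorem 2).

(c) In randomized trials, covariate-only records give polynomial gains. For balanced trials we find the exact rates for stratified working models (Theorem 3) and for Hölder effects of smoothness at most one (Theorem 4).

**Organization.** Section 2 treats an unknown propensity score and Section 3 treats trials. Section 4 discusses limitations. The proofs are in the Supplementary Material.

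**Notation.** We write $[p]=\{1,\dots,p\}$, $\pi_a(x)=P(A=a\mid X=x)$, $\mu_a(x)=E(Y\mid X=x,A=a)$ and $\bar\tau=E\tau(X)$. The $L^2(P)$ norm is $\|\cdot\|$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the overlap constant $c_0$, and in Theorem 4 also on $(\gamma,q)$. Sums omit cells of probability zero.

## 2 The total and explained treatment heterogeneity with discrete covariates

### 2.1 A semi-supervised estimator

There are $N\ge n$ independent records from one law, and $Y$ is observed for the first $n$.

**Assumption 1.** $\{Y(0),Y(1)\}$ is independent of $A$ given $X$, $Y=Y(A)$, $|Y|\le1$, and $c_0\le\pi_1(X)\le1-c_0$ for a fixed $c_0\in(0,1/2)$.

**Assumption 2.** $X=(W,U)\in[p]\times[\kappa]$, where $p\ge2$ and $\kappa\ge1$. We put $d=p\kappa$.

Let $\mathcal P$ be the class of all such laws. We call the values of $X$ cells and the values of $W$ strata. Define
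$$
F_w=P(W=w),\qquad S_w=E[\tau(X)1\{W=w\}],\qquad g(w)=S_w/F_w .
$$
The target is
$$
\theta=\operatorname{Var}\{g(W)\}=Q-\bar\tau^2,\qquad Q=\sum_w S_w^2/F_w .
$$
This is the ETH of the linear working model spanned by the stratum indicators. When $\kappa=1$ it is the TTH. Throughout,
$$
u=\frac{\sqrt p}{n},\qquad v=\frac dN,\qquad \rho=u+\frac{v}{\log(e+v/u)} .
$$

**Step 1: Estimating reciprocals.** The difficult factors are $1/F_w$ and $1/\pi_a(x)$, and neither involves outcomes. For an integer $m\ge1$, define
$$
c_k=(-1)^k\binom{m+2}{k+2}\Big/\binom{m+2}{2}\quad(k\ge1),\qquad H(k)=\frac{1-c_{k+1}}{k+1}\quad(k\ge0).
$$
Applied to a Poisson count, $H$ estimates the reciprocal of its mean. It differs from $1/(k+1)$ only for $k<m$. The correction lowers the worst-case bias by a factor of order $m$, at a variance cost exponential in $m$. It is in the spirit of the smoothed estimators of Orlitsky et al. (2016).

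**Step 2: Estimating squares.** We multiply two independent estimates of $S_w$. No CATE estimate is needed.

**Algorithm 1** (for $n\ge12$). Set $m=\max\{1,\lfloor\log(v/u)/13\rfloor\}$.

1. Form two labeled blocks of size $\lfloor n/3\rfloor=2n'$. From the other records, form four outcome-free blocks of size $\lfloor N/12\rfloor=2N'$. (The fourth is used only in Theorem 4.)
2. From each block keep an independent Poisson number of records, with mean half the block size. If any number exceeds its block size, set all estimates to zero.
3. For $j=1,2$, let $R^{(j)}_{xa}$ count the records with $(X,A)=(x,a)$ in outcome-free block $j$. Put $\omega^{(j)}_{xa}=1+R^{(j)}_{x,1-a}H(R^{(j)}_{xa})$ and
$$
\hat S^{(j)}_w=\frac1{n'}\sum_{i\in\text{labeled block }j}1\{W_i=w\}(2A_i-1)\,\omega^{(j)}_{X_iA_i}Y_i .
$$
4. Let $R_w$ count stratum $w$ in outcome-free block 3. Compute
$$
\hat Q=\sum_wN'H(R_w)\hat S^{(1)}_w\hat S^{(2)}_w,\qquad \hat T=\Big(\sum_w\hat S^{(1)}_w\Big)\Big(\sum_w\hat S^{(2)}_w\Big).
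$$
5. Truncate $\hat Q$ and $\hat T$ to $[0,4]$, and return $\hat\theta=\hat Q-\hat T$.

### 2.2 Theoretical properties

**Theorem 1.** *Under Assumptions 1 and 2, for all $N\ge n\ge12$,*
$$
\inf_{\hat\theta}\sup_{P\in\mathcal P}\{E_P(\hat\theta-\theta)^2\}^{1/2}\asymp\min\{1,\ n^{-1/2}+\rho\}.
$$
*Algorithm 1 attains this rate.*

In asymptotic statements, $p$, $\kappa$ and $N$ may depend on $n$.

**Corollary 1.** *Uniformly over $\mathcal P$:*

*(a) Consistent estimation is possible if and only if $p=o(n^2)$ and $d=o\{N\log(e+n^2/p)\}$.*

*(b) The rate $n^{-1/2}$ is attainable if and only if $p=O(n)$ and $d\sqrt n=O\{N\log(e+n/p)\}$.*

For the TTH, the two extremes are as follows.

| Goal | No unlabeled records | Enough unlabeled records |
|---|---|---|
| Consistency | $d=o(n\log n)$ | $d=o(n^2)$ |
| Root-$n$ rate | $d=O(\sqrt n\log n)$ | $d=O(n)$ |

**Remark 1 (The labels determine the logarithm).** Polynomial methods usually turn a sample size $N$ into $N\log N$. Here the gain is only $\log(e+v/u)$, because correcting the bias $v$ inflates the noise $u$ of the labeled sample. The lower bound shows that no method avoids this. For example, the sample size $N$ needed for root-$n$ estimation of the TTH has order $d\sqrt n/\log n$ when $d\asymp n^{3/4}$. It has order $d\sqrt n/\log\log n$ when $d\asymp n/\log n$, and $d\sqrt n$ when $d\asymp n$.

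### 2.3 Asymptotically normal estimation

Let $Z=(X,A,Y)$, $h=g-\bar\tau$ and $\xi=(2A-1)\{Y-\mu_A(X)\}/\pi_A(X)$. Define
$$
\varphi_1(Z)=2h(W)\xi,\qquad \varphi_2(X)=h^2(W)+2h(W)\{\tau(X)-g(W)\}-\theta,
$$
and $\sigma^2=\operatorname{Var}\varphi_1+(n/N)\operatorname{Var}\varphi_2$. We call an estimator $\tilde\theta$ *uniformly linear* if, uniformly over $\mathcal P$,
$$
\tilde\theta-\theta=\frac1n\sum_{i=1}^n\varphi_1(Z_i)+\frac1N\sum_{i=1}^N\varphi_2(X_i)+o_p(n^{-1/2}).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider the condition*
$$
p=o(n)\quad\text{and}\quad d\sqrt n=o\{N\log(e+n/p)\}.\tag{1}
$$

*(a) If (1) holds and $d=o(n)$, there are a uniformly linear $\tilde\theta$ and an estimator $\hat\sigma^2=\sigma^2+o_p(1)$. If also $\sigma^2$ is bounded away from zero, then $\sqrt n(\tilde\theta-\theta)/\hat\sigma$ is asymptotically standard normal.*

*(b) If a uniformly linear estimator exists, then (1) holds.*

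*In particular, (1) is necessary and sufficient for the TTH.*

**Remark 2 (Comparison with first-order debiasing).** For the TTH, $\sigma^2$ is the variance in Theorem 1 of Anniwaer and Zhang (2025) with correctly specified outcome regressions. The minimax squared error for a CATE on $d$ cells has the standard order $\min(1,d/n)$, even if the law of $(X,A)$ is known. Their Assumption 4 can therefore hold uniformly only when $d=o(\sqrt n)$. Theorem 2 reaches $d=o(n)$ and shows that this range is maximal.

For the ETH of the stratified model, their covariance term $C$ vanishes, so their optimal weights are equal weights. With correct nuisance models, their variance formula exceeds $\sigma^2$ by $(1-n/N)\operatorname{Var}[2h(W)\{\tau(X)-g(W)\}]$. This difference is the usual gain from projecting on all functions of $X$.

## 3 Randomized trials with covariate-only records

We now suppose that the propensity score is known and that unlabeled records contain only $X$. The other arms of a multi-arm trial supply such records, as in the application of Anniwaer and Zhang (2025).

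### 3.1 Stratified working models

Let $X$ take values in any space, partitioned into $p\ge2$ given nonempty strata with label $W$. In Algorithm 1, set $d=p$ and replace $\omega^{(j)}_{xa}$ by $1/\pi_a(x)$.

**Theorem 3.** *Under Assumption 1, for $N\ge n\ge12$, this estimator has root mean squared error at most a constant times*
$$
\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt p}n+\frac p{N\log(e+n\sqrt p/N)}\Big\}.
$$
*For $\pi_1\equiv1/2$ this is the minimax rate, even if the unlabeled treatments are observed.*

Thus unlabeled records matter even without confounding. They are needed to learn the stratum probabilities.

### 3.2 A non-parametric extension

**Assumption 3.** $X$ has an arbitrary unknown law on $[0,1]^q$. For a known $\gamma\in(0,1]$, we have $|\tau(x)-\tau(x')|\le\|x-x'\|_\infty^\gamma$ on its support.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with a known propensity score and $N\ge n\ge12$. Put*
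$$
N_*=n^{2q/(4\gamma+q)},\qquad M=\min\{N_*,\ N\log(e+N_*/N)\}.
$$
*The TTH can be estimated with root mean squared error $O(n^{-1/2}+M^{-2\gamma/q})$. For $\pi_1\equiv1/2$ this is the minimax rate.*

**Remark 3 (Where the gain ends).** The root-$n$ rate is attainable exactly when $\gamma\ge q/4$. For $\gamma<q/4$, the supervised rate is $(n\log n)^{-2\gamma/q}$. The classical rate $n^{-4\gamma/(4\gamma+q)}$ for quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009) is then reached if and only if $N\gtrsim N_*$.

## 4 Discussion

In these models, heterogeneity can be estimated well beyond the range in which the CATE can be learned. The two samples have separate roles: labels control the term $\sqrt p/n$, and the total number of records controls $d/N$. They interact only through a logarithm.

The constants are not optimized, and we report no numerical study. Our lower bounds use irregular covariate laws, so they do not apply to the sparse sub-Gaussian designs also considered by Anniwaer and Zhang (2025). For the ETH, Theorem 2 leaves open the case where (1) holds but $d$ is not $o(n)$, although Theorem 1 gives the root-$n$ rate there. Theorem 4 does not cover $\gamma>1$ or an unknown propensity score.

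---

# Supplementary material

## A Auxiliary lemmas

Put $\psi(\lambda)=(1+\lambda)^{-1}+8^m(1+\lambda)^{-2}$, so that $\psi(\lambda)\lesssim8^m/(1+\lambda)$.

**Lemma 1.** *If $R$ is Poisson with mean $\lambda>0$, then $\lambda EH(R)=1-r(\lambda)$, where*
$$
|r(\lambda)|\le\min\{1,\ 2/(m\lambda)\}.
$$
*Moreover,*
$$
(1+\lambda)EH^2(R)+(1+\lambda)^2\operatorname{Var}H(R)\lesssim\psi(\lambda).
$$

**Lemma 2.** *For every $P\in\mathcal P$, Algorithm 1 satisfies*
$$
E(\hat Q-Q)^2\lesssim Q/n+\rho^2,\qquad E(\hat T-\bar\tau^2)^2\lesssim\bar\tau^2/n+\rho^2 .
$$

**Lemma 3.** *There is a universal $C_1\ge1$ such that, for each integer $L\ge3$, some finitely supported signed measure $\nu$ on $[1,L^2]$ satisfies*
$$
\int d\nu=1,\qquad\int t^j\,d\nu=0\quad(1\le j\le L),\qquad\int t^2\,d|\nu|\le C_1 .
$$
*Further, let $P_t$ be the joint mass function of finitely many independent Poisson variables. Suppose that on $[1,L^2]$ their means are nonnegative, affine in $t$, and sum to at most $L/25$. Then*
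$$
\sum_k\Big|\int tP_t(k)\,d\nu(t)\Big|\le C_12^{-L}.\tag{S1}
$$

**Lemma 4.** *There are constants $c,C,K>0$ with the following property. Call $\delta>0$ hard if every estimator has $P(|\hat\theta-\theta|\ge\delta)>1/4$ for some $P\in\mathcal P$ with $\theta\le C\delta$. Let $\alpha\in(0,1]$ and let $L\ge3$ be an integer. Then $\delta$ is hard in each of these cases:*

*(i) $p\ge K$ and $\delta\le\min(\alpha^2,u)/4$;*

*(ii) $p\ge K$, $p\alpha^4(n/N)^2\le2^L$, and $\delta\le c\alpha^2\min\{1,p/(NL)\}$;*

*(iii) $\kappa\ge K$, $v/u\le2^L$, and $\delta\le c\min(1,v/L)$.*

*In (i) and (ii), the law can be taken to have $\pi_1\equiv1/2$, constant $U$, and $|\tau|\le\alpha$.*

## B Proof of lemmas

### Proof of Lemma 1

Let $L_m^{(2)}(\lambda)=\sum_{k=0}^m\binom{m+2}{k+2}(-\lambda)^k/k!$ be the Laguerre polynomial. Shifting the summation index gives
$$
\lambda EH(R)=e^{-\lambda}\sum_{k\ge1}(1-c_k)\frac{\lambda^k}{k!}=1-r(\lambda),\qquad r(\lambda)=e^{-\lambda}L_m^{(2)}(\lambda)\Big/\binom{m+2}2 .
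$$
Szegő (1975, Theorem 5.4) gives the Bessel representation
$$
\lambda e^{-\lambda}L_m^{(2)}(\lambda)=\frac1{m!}\int_0^\infty e^{-t}t^{m+1}J_2(2\sqrt{t\lambda})\,dt .
$$
The bound $|J_2|\le1$ yields $\lambda|r(\lambda)|\le2/(m+2)$. The bound $|J_2(z)|\le z^2/8$ yields $|r(\lambda)|\le1$.

Since $E\prod_{i=1}^4(R+i)^{-1}\le\lambda^{-4}$, we have $E(R+1)^{-4}\lesssim(1+\lambda)^{-4}$. By the Cauchy–Schwarz inequality,
$$
E\frac1{(R+1)^2}\lesssim(1+\lambda)^{-2},\qquad \operatorname{Var}\frac1{R+1}\le E\frac{(R-\lambda)^2}{(R+1)^2(\lambda+1)^2}\lesssim(1+\lambda)^{-3}.
$$
The correction satisfies
$$
Ec_{R+1}^2\le4^{m+2}P(R\le m)\le4^{m+2}\,2^mE2^{-R}=16\cdot8^me^{-\lambda/2}.
$$
Combining these bounds proves the lemma. ∎

### Proof of Lemma 2

A block overflows with probability exponentially small in $n$, which contributes $O(u^2)$ to the risk. Truncation cannot increase the error. We may therefore analyze untruncated estimates from Poisson samples, in which different cells are independent.

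The choice of $m$ gives $m\asymp\log(e+v/u)$ and $512^m\lesssim(1+v/u)^{1/2}$. As $1/n\le u$,
$$
v/m\lesssim\rho,\qquad 512^m(u^2+v/n)\le512^m(u^2+uv)\lesssim\rho^2.\tag{S2}
$$

*Step 1: The weights.* Let $f_x=P(X=x)$, $f_{xa}=f_x\pi_a(x)$, $\lambda_x=N'f_x$ and $\lambda_{xa}=N'f_{xa}$. By overlap, $\lambda_{xa}\asymp\lambda_x$. The two counts in $\omega_{xa}$ are independent, so Lemma 1 gives
$$
\begin{aligned}
|E\omega_{xa}-1/\pi_a(x)|&=\frac{f_{x,1-a}}{f_{xa}}|r(\lambda_{xa})|\lesssim\min\{1,(m\lambda_x)^{-1}\},\\
\operatorname{Var}\omega_{xa}&=\lambda_{x,1-a}EH^2(R_{xa})+\lambda_{x,1-a}^2\operatorname{Var}H(R_{xa})\lesssim\psi(\lambda_x).
\end{aligned}\tag{S3}
$$

*Step 2: The stratum totals.* The sum $\hat y_{xa}=(n')^{-1}\sum_i1\{X_i=x,A_i=a\}Y_i$ has mean $f_{xa}\mu_a(x)$ and variance $O(f_x/n)$. Hence $E\hat y_{xa}^2\lesssim f_x(1+\lambda_x)/n$, and
$$
\operatorname{Var}(\omega_{xa}\hat y_{xa})=E\hat y_{xa}^2\operatorname{Var}\omega_{xa}+(E\omega_{xa})^2\operatorname{Var}\hat y_{xa}\lesssim\frac{f_x}n\Big(1+\frac{8^m}{1+\lambda_x}\Big).
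$$
Write $\bar S_w$ and $V_w$ for the mean and variance of $\hat S_w^{(j)}$. Summing over the cells of stratum $w$ gives
$$
|\bar S_w-S_w|\lesssim\min\Big(F_w,\frac\kappa{Nm}\Big),\qquad V_w\lesssim\min\Big(\frac{8^mF_w}n,\ \frac{F_w}n+\frac{8^m\kappa}{nN}\Big).\tag{S4}
$$
In particular, $|\bar S_w|\lesssim F_w$ and $\sum_w|\bar S_w^2-S_w^2|/F_w\lesssim v/m$.

*Step 3: The estimate $\hat Q$.* Put $\Lambda_w=N'F_w$ and $\Omega_w=\Lambda_wH(R_w)$. Then $E\Omega_w=1-r(\Lambda_w)$ and $\operatorname{Var}\Omega_w\lesssim\psi(\Lambda_w)$. The bias obeys
$$
|E\hat Q-Q|\lesssim\sum_wF_w|r(\Lambda_w)|+v/m\lesssim v/m .
$$
By independence,
$$
\operatorname{Var}\hat Q=\sum_wF_w^{-2}\big\{V_w^2E\Omega_w^2+2\bar S_w^2V_wE\Omega_w^2+\bar S_w^4\operatorname{Var}\Omega_w\big\}.
$$
We bound the three terms using $E\Omega_w^2\lesssim1+8^m/(1+\Lambda_w)$ and (S4).

- The first sums to $O(512^mp/n^2)=O(512^mu^2)$.
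- We have $V_wE\Omega_w^2\lesssim F_w/n+64^m\kappa/(nN)$. So the second sums to $O\{(Q+v/m)/n+64^mv/n\}$.
- The third is $O\{\bar S_w^2/(NF_w)+8^m/N^2\}$. It sums to $O\{(Q+v/m)/n+8^mu^2\}$.

Now (S2) proves the first claim.

*Step 4: The estimate $\hat T$.* Let $\bar S=\sum_w\bar S_w$ and $V=\sum_wV_w$. By (S4), the bias satisfies $|\bar S^2-\bar\tau^2|\lesssim v/m$, and
$$
\operatorname{Var}\hat T=2\bar S^2V+V^2\lesssim(\bar\tau^2+v/m)/n+8^mv/n+64^m/n^2 .
$$
Apply (S2) again. ∎

### Proof of Lemma 3

Take the nodes $\mathcal T=\{1^2,\dots,L^2\}\cup\{2,3,5\}$, and let
$$
\nu(\{t\})=\prod_{s\in\mathcal T\setminus\{t\}}\frac s{s-t}.
$$
These are the Lagrange weights for evaluation at zero, so the moment identities hold.

At $t=i^2$, the other square nodes contribute the factor
$$
\prod_{j\le L,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-i)!(L+i)!}\le2,
$$
and the three extra nodes contribute $O(i^{-6})$. At $t\in\{2,3,5\}$ the weight is bounded in $L$, because $\prod_{j\ge1}|1-t/j^2|^{-1}$ converges. Thus $\int t^2d|\nu|\lesssim1+\sum_ii^{-2}$.

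For (S1), let $\Lambda(t)$ be the sum of the means $\lambda_i(t)$, and expand
$$
P_t(k)=\sum_{s\ge0}\frac{\{-\Lambda(t)\}^s}{s!}\prod_i\frac{\lambda_i(t)^{k_i}}{k_i!}.
$$
A term with $s+\sum_ik_i<L$, multiplied by $t$, is a polynomial of degree at most $L$ that vanishes at zero. Its $\nu$-integral is zero. The absolute values of the other terms, summed over $k$ and $s$, total
$$
\sum_{l\ge L}\frac{\{2\Lambda(t)\}^l}{l!}\le\sum_{l\ge L}(2e/25)^l\le2^{-L}.
$$
Finally, $\int t\,d|\nu|\le C_1$. ∎

### Proof of Lemma 4

In each case we construct two priors. With prior probability at least $0.98$ each, they place $\theta$ in two subintervals of $[0,C\delta]$ that are at least $2\delta$ apart. We then show that the two mixture laws of the data are within total variation distance $0.2$.

If $\delta$ were not hard, thresholding some estimator would give a test with both error probabilities at most $0.27$. The Poisson sampling used below raises this to $0.3$. This is impossible, since the two errors must sum to at least $0.8$.

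Control outcomes are zero throughout.

**Case (i).** We use the standard random-sign prior (Ingster and Suslina, 2003). Let $W$ be uniform and $\pi_1\equiv1/2$. Treated outcomes are signs. Their mean is zero under the first prior, and $2\sqrt\delta\,s_w$ under the second, where the $s_w$ are independent fair signs.

Unlabeled records carry no information. With $s'$ an independent copy of $s$,
$$
1+\chi^2=E\Big(1+\frac{2\delta}p\sum_ws_ws_w'\Big)^n\le\cosh^p(2n\delta/p)\le e^{2n^2\delta^2/p}\le e^{1/8}.
$$
So the total variation distance is below $0.2$. The first prior has $\theta=0$. The second has $\theta=4\delta\{1-(p^{-1}\sum_ws_w)^2\}$, which is at least $2\delta$ with probability at least $1-2/p$.

**Common setup for (ii) and (iii).** The priors generate a finite measure for $(X,A,Y)$, and $P$ is its normalization. Stratum $p$ has mass one in a single cell, equal arms, and zero outcomes. Let $G$ be the total mass of the other strata.

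Let $Q^\circ=\sum_wS_w^2/F_w$, where $S_w$ and $F_w$ are now computed before normalization. Then
$$
\theta=\frac{Q^\circ}{1+G}-\frac{(\sum_wS_w)^2}{(1+G)^2},
$$
and $(\sum_wS_w)^2\le GQ^\circ$. Hence
$$
Q^\circ/(1+G)^2\le\theta\le Q^\circ.\tag{S5}
$$

We observe labeled and unlabeled Poisson samples with intensities $10n$ and $10N$ times the measure. They contain at least $n$ and $N$ independent draws from $P$, except with probability at most $4e^{-5}<0.03$. So any fixed-sample estimator yields a test in this experiment.

Each cell yields a vector $k$ of four counts, by arm and labeling status. Let $k_1$ be the labeled treated count, and $e_1$ the corresponding unit vector. Take $\nu$ from Lemma 3, and write $z(t)$ for the sign of $\nu(\{t\})$.

Cell masses will be at most $3bt$, for a random $t$ and a constant $b$ with
$$
b\le1/(2000NL).\tag{S6}
$$
The four means then sum to at most $60NbL^2\le L/25$, so (S1) applies. Also $10nb\le n/(600N)$.

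**Case (ii).** Put $b=2C_1\delta/(p\alpha^2)$. For small $c$, (S6) holds and $pb$ is as small as we wish.

For each $w<p$, independently draw $t_w$ from the subprobability measure $(C_1t)^{-1}d|\nu|(t)$, with the remaining probability placed at zero. Give each arm of one cell in stratum $w$ the mass $bt_w$.

Under prior $\pm$, call the stratum active if $t_w>0$ and $z(t_w)=\pm1$. Treated outcomes are signs, with mean $\alpha s_w$ in active strata and mean zero otherwise. The $s_w$ are independent fair signs. The law of $(X,A)$ has the same distribution under both priors.

*Separation.* Here $Q^\circ=2b\alpha^2\sum_{w\text{ active}}t_w$. Its two prior means differ by $2b\alpha^2(p-1)/C_1\ge3\delta$. Its standard deviation is at most $2b\alpha^2\sqrt p=4C_1\delta/\sqrt p$. Also $EG\le2pb$ and $\operatorname{Var}G\le4pb^2$.

For large $K$, with probability at least $0.98$, we therefore have $|Q^\circ-EQ^\circ|\le\delta/4$ and $G\le3pb$. On this event, (S5) gives
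$$
0\le Q^\circ-\theta\le2\alpha^2G^2\le36C_1\delta\,pb\le\delta/4,\qquad\theta\le6C_1\delta .
$$
This is the required separation.

*Distance.* Fix a stratum. Let $M_\pm(k)$ be the probability that $t_w>0$, $z(t_w)=\pm1$, and the counts equal $k$. Then
$$
M_+(k)-M_-(k)=C_1^{-1}\int t^{-1}P_t(k)\,d\nu .
$$
Let $\mathsf A_k$ be the law of the $k_1$ treated outcomes in an active stratum, averaged over $s_w$. Let $\mathsf U_k$ be the uniform law on these outcomes.

The two mass functions of the stratum's data have difference $(M_+-M_-)(\mathsf A_k-\mathsf U_k)$. Their sum is at least $(M_++M_-)(\mathsf A_k+\mathsf U_k)$. Their squared Hellinger distance is therefore at most
$$
\sum_k|M_+(k)-M_-(k)|\,\min\{2,\chi^2(\mathsf A_k\|\mathsf U_k)\}.
$$
We have
$$
\chi^2(\mathsf A_k\|\mathsf U_k)=\tfrac12\{(1+\alpha^2)^{k_1}+(1-\alpha^2)^{k_1}\}-1 .
$$
This vanishes for $k_1\le1$ and is at most $\cosh(k_1\alpha^2)-1$. So the minimum is at most $4\alpha^4k_1(k_1-1)$.

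Now $k_1(k_1-1)P_t(k)=(10nbt)^2P_t(k-2e_1)$. By (S1), the squared distance is at most $4\alpha^4(10nb)^22^{-L}$. Summing over the independent strata gives at most $4/600^2$. The total variation distance is below $0.01$.

**Case (iii).** Put $\zeta=\min(1,1/c_0-2)$ and $D=(p-1)\kappa\ge d/2$. Define $b$ by $Db\zeta^2=256C_1^2\delta$. For small $c$, (S6) holds and $4Db\le1$.

For each of the $D$ cells outside stratum $p$, independently draw $t_x$ from $|\nu|/C_1$, with the remaining probability placed at zero. The cell is empty if $t_x=0$. Otherwise its treated and control masses are $bt_x$ and $b(t_x+\zeta)$. Its propensity score lies in $[c_0,1/2]$, and its mass is $f_x=b(2t_x+\zeta)$. Zeng et al. (2024) use a similar affine path for the ATE.

All treated outcomes in cell $x$ equal one sign $y_x$. Under prior $-$, the $y_x$ are independent fair signs. Under prior $+$, we set $y_x=s_wz(t_x)$ for $x$ in stratum $w$, where the $s_w$ are independent fair signs.

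*Separation.* Lemma 3 gives $Ef_x\le3b$, $Ef_x^2\le9b^2$ and $E\{f_xz(t_x)\}=b\zeta/C_1$. For large $K$, with probability at least $0.99$,
$$
G\le4Db,\qquad\Gamma:=\sum_xf_xz(t_x)\ge Db\zeta/(2C_1).
$$
On this event, $\theta\le G\lesssim\delta$ under both priors. Under prior $+$, $Q^\circ\ge(\sum_w|S_w|)^2/G\ge\Gamma^2/G$. Then (S5) gives $\theta\ge\Gamma^2/(4G)\ge4\delta$.

Under prior $-$,
$$
EQ^\circ=\sum_{w<p}E\frac{\sum_{x\in w}f_x^2}{\sum_{x\in w}f_x}\le\sum_{w<p}E\Big(\sum_{x\in w}f_x^2\Big)^{1/2}\le\frac{3Db}{\sqrt\kappa}.
$$
For large $K$, Markov's inequality gives $\theta\le2\delta$ with probability at least $0.99$.

*Distance.* The counts have the same law under both priors. Condition on them. The sign $y_x$ is observed only if $k_1\ge1$ in cell $x$. For such a cell, put $\beta_x=E\{z(t_x)\mid\text{counts}\}$. Under prior $+$, given $s_w$, the observed signs in stratum $w$ are independent with means $s_w\beta_x$.

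These signs can be generated as follows. Mark each such cell independently with probability $|\beta_x|$. Give a marked cell the sign $s_w\operatorname{sign}(\beta_x)$, and give an unmarked cell an independent fair sign. If a stratum has at most one marked cell, averaging over $s_w$ makes its signs independent and fair, exactly as under prior $-$.

Since $k_1P_t(k)=10nbt\,P_t(k-e_1)$, (S1) bounds the unconditional probability that a given cell is marked:
$$
C_1^{-1}\sum_{k:\,k_1\ge1}\Big|\int P_t(k)\,d\nu\Big|\le10nb\,2^{-L}.
$$
The marks are independent across cells. The total variation distance is at most the probability that some stratum has two marks, which is at most
$$
p\kappa^2(10nb)^24^{-L}\le(v/u)^24^{-L}/600^2<0.01 .\qquad∎
$$

## C Proof of the main results

### Proof of Theorem 1

The upper bound follows from Lemma 2 and the boundedness of $\hat\theta$.

For the parametric term, take two equally likely strata, $\pi_1\equiv1/2$, and zero control outcomes. Let the treated outcomes be signs with means $\alpha$ and $-\alpha$ in the two strata, so that $\theta=\alpha^2$. Compare $\alpha=1/4$ with $\alpha=1/4+1/(4\sqrt n)$. The Kullback–Leibler divergence between the two data laws is $O(1)$. Le Cam's two-point bound gives risk $\gtrsim n^{-1/2}$.

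It remains to prove that, for some constants $K'$ and $c'$,
$$
\rho\ge K'/n\quad\Longrightarrow\quad\text{every }\delta\le c'\min(1,\rho)\text{ is hard.}\tag{S7}
$$
When $\rho<K'/n$, the parametric term already suffices.

Apply Lemma 4 with $\alpha=1$ and $L=\lceil3\log(e+v/u)\rceil$, so that $2^L\ge(e+v/u)^2$. If $u\ge\rho/2$, then $\sqrt p=nu\ge K'/2$, and case (i) applies for large $K'$.

Otherwise $v/L\gtrsim\rho$ and $d=Nv\ge K'/2\ge K^2$. If $\kappa\ge K$, case (iii) applies. If $\kappa<K$, then $p\ge K$, $p/N\ge v/K$ and $p(n/N)^2\le(v/u)^2$, so case (ii) applies. ∎

### Proof of Corollary 1

For $\varepsilon>0$, put $x=v/\varepsilon$, $y=u/\varepsilon$ and $\ell=\log(e+1/y)$. Then
$$
\rho/\varepsilon=y+x/\log(e+x/y).
$$
The second summand increases in $x$. At $x=s\ell$ with $s\ge1$, it lies between $s/(2+\log s)$ and $s$. At $x=s\ell$ with any fixed $s>0$, it tends to $s$ as $y\to0$.

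Thus $\rho=O(\varepsilon)$ if and only if $y=O(1)$ and $x=O(\ell)$. Likewise, $\rho=o(\varepsilon)$ if and only if $y=o(1)$ and $x=o(\ell)$. Take $\varepsilon=1$ and $\varepsilon=n^{-1/2}$ in turn. This also shows that (1) is equivalent to $\rho=o(n^{-1/2})$. ∎

### Proof of Theorem 2

**Part (a).** All bounds below are uniform over $\mathcal P$. Choose $\eta\to0$ so slowly that
$$
\eta\ge1/\log n,\qquad d=o(\eta^3n),\qquad\rho/\eta=o(n^{-1/2}).
$$
Set aside three disjoint subsamples, each with $\lceil\eta n\rceil$ labeled and $\lfloor\eta(N-n)\rfloor$ unlabeled records. The remaining records form the main sample. On a subsample, $(u,v,\rho)$ are replaced by quantities of order $(u,v,\rho)/\eta$.

*Step 1: Pilot estimates.* From the labeled records of subsample 1, compute the cell frequencies $\hat f$, the cell means $\hat\mu_a$, and $\hat\tau=\hat\mu_1-\hat\mu_0$. Let $\hat g(w)$ be the $\hat f$-weighted average of $\hat\tau$ in stratum $w$. Empty averages are zero. Put $\hat g_0=\sum_x\hat f_x\hat\tau(x)$ and $\hat h=\hat g-\hat g_0$.

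Binomial moment bounds give $E\|\hat\mu_a-\mu_a\|^2\lesssim d/(\eta n)$ and $E\sum_x|\hat f_x-f_x|\le\{d/(\eta n)\}^{1/2}$. The triangle inequality gives
$$
\sum_wF_w|\hat g(w)-g(w)|+|\hat g_0-\bar\tau|\lesssim\sum_x|\hat f_x-f_x|+\|\hat\tau-\tau\| .
$$
As all these functions are bounded,
$$
E\|\hat g-g\|^2+E(\hat g_0-\bar\tau)^2\lesssim\{d/(\eta n)\}^{1/2}=o(\eta).\tag{S8}
$$

*Step 2: Quadratic corrections.* On subsample 2, compute $\hat Q$ from the outcomes $Y-A\hat g(W)$, and $\hat T$ from the outcomes $Y-A\hat g_0$. These outcomes are bounded by 3, so Algorithm 1 applies after rescaling. Lemma 2, applied conditionally on the pilot, and (S8) give
$$
\hat Q=\|g-\hat g\|^2+o_p(n^{-1/2}),\qquad\hat T=(\bar\tau-\hat g_0)^2+o_p(n^{-1/2}).
$$

*Step 3: The estimator and its bias.* From subsample 3, compute one set of weights $\omega_{xa}$ as in Algorithm 1. Define
$$
\hat\varphi_1=2\hat h(W)(2A-1)\omega_{XA}\{Y-\hat\mu_A(X)\},\qquad \hat\varphi_2=\hat h^2(W)+2\hat h(W)\{\hat\tau(X)-\hat g(W)\}.
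$$
Let $\tilde\theta$ be $\hat Q-\hat T$, plus the average of $\hat\varphi_1$ over the labeled main sample, plus the average of $\hat\varphi_2$ over the whole main sample.

Write $P$ for integration over a new record. Expanding $\theta=P(g-\hat g_0)^2-(\bar\tau-\hat g_0)^2$ gives
$$
P\hat\varphi_1+P\hat\varphi_2+\|g-\hat g\|^2-(\bar\tau-\hat g_0)^2=\theta+\Delta,
$$
where, with $w$ the stratum of $x$,
$$
\Delta=2\sum_{x,a}(2a-1)\hat h(w)f_{xa}\{\omega_{xa}-1/\pi_a(x)\}\{\mu_a(x)-\hat\mu_a(x)\}.
$$
Condition on the pilot. By (S2) and (S3), the mean of $\Delta$ is $O(\rho/\eta)$. Its variance is at most a constant times
$$
\frac{\sum_a\|\hat\mu_a-\mu_a\|^2}{\eta N}+\frac{8^md}{(\eta N)^2}.
$$
The first term has expectation $o(1/n)$. The second is $O(\rho^2/\eta^2)$, because $d/N^2\le v/n$. Hence $\Delta=o_p(n^{-1/2})$.

*Step 4: The linear term.* By (1), $v\lesssim n^{-1/2}\log n$. Also $8^m\lesssim(1+nv)^{1/6}$. So (S3) yields
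$$
\sum_{x,a}f_xE\{\omega_{xa}-1/\pi_a(x)\}^2\lesssim8^mv/\eta\to0 .
$$
Together with Step 1, this gives
$$
\|\hat\varphi_1-\varphi_1\|+\|\hat\varphi_2-\theta-\varphi_2\|=o_p(1).\tag{S9}
$$
By the conditional Chebyshev inequality, the centered main-sample averages of $\hat\varphi_j$ equal those of $\varphi_j$ up to $o_p(n^{-1/2})$. Passing to full-sample averages changes them by $O_p\{(\eta/n)^{1/2}\}$. Thus $\tilde\theta$ is uniformly linear.

The functions $\varphi_j$ are bounded and $E(\varphi_1\mid X)=0$. The Lindeberg–Feller theorem therefore gives the normal limit with variance $\sigma^2$. Let $\hat\sigma^2$ be the main-sample variance of $\hat\varphi_1$ plus $n/N$ times that of $\hat\varphi_2$. It is consistent by (S9) and Markov's inequality.

**Part (b).** If (1) fails, then $\sqrt n\rho$ is bounded away from zero along a subsequence. By (S7), some $\delta\asymp n^{-1/2}$ is then hard for all large $n$ in that subsequence.

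For laws with $\theta\le C\delta$, we have $\operatorname{Var}\varphi_j\lesssim Eh^2(W)=\theta\lesssim n^{-1/2}$. A uniformly linear estimator would therefore have error $o_p(\delta)$ uniformly over these laws. This contradicts hardness. ∎

### Proof of Theorem 3

With known weights, $\hat S_w^{(j)}$ is unbiased and has variance $O(F_w/n)$. So (S4) holds with $\kappa=1$. Steps 3 and 4 in the proof of Lemma 2 give the upper bound, and they use only $W$ from the unlabeled records.

For the lower bound, place $X$ on one point in each stratum. The proof of Theorem 1 with $\kappa=1$ uses only laws with $\pi_1\equiv1/2$, so it applies unchanged. ∎

### Proof of Theorem 4

*Step 1: Lower bound.* The cube contains $p$ points with mutual sup-norm distances at least $p^{-1/q}$. On these points, any CATE bounded by $\alpha=p^{-\gamma/q}/2$ satisfies Assumption 3. We may therefore use Lemma 4 with $\kappa=1$.

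Case (i) with $p=\lceil KN_*\rceil$ gives the lower bound $N_*^{-2\gamma/q}$, since $\sqrt{N_*}/n=N_*^{-2\gamma/q}$.

For case (ii), take $p=\lceil KNL\rceil$. Then $p\alpha^4(n/N)^2\lesssim L(N_*/N)^{1+4\gamma/q}$. The condition $p\alpha^4(n/N)^2\le2^L$ thus holds for some $L\asymp\log(e+N_*/N)$, which gives the lower bound $(NL)^{-2\gamma/q}$.

The two-point construction in Theorem 1, placed at opposite corners of the cube, gives $n^{-1/2}$.

*Step 2: The estimator.* The Hölder classes are nested, so we may assume $\gamma\le q/4$. Set
$$
m=\max\{1,\lfloor\gamma\log(N_*/N)/(4q)\rfloor\},
$$
so that $M\asymp\min(N_*,Nm)$. Bisect the coordinates cyclically to obtain nested partitions with $2^l$ boxes at level $l$. On each such box, $\tau$ oscillates by at most $\varepsilon_l=2^{1-l\gamma/q}$. Let $l_*=\lceil\log_2M\rceil$.

Consider a box $B$ at level $l$. Let its two children have probabilities $F_1,F_2$ and effect totals $S_1,S_2$. Put $F=F_1+F_2$, $F_\wedge=\min(F_1,F_2)$ and $D_B=S_1F_2-S_2F_1$. Splitting $B$ increases the explained variance by
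$$
\Delta_B=\frac{D_B^2}{F_1F_2F}\le\varepsilon_l^2F_\wedge,
$$
because $|D_B|\le\varepsilon_lF_1F_2$. The TTH equals the sum of $\Delta_B$ over all levels $l<l_*$, up to an error of at most $\varepsilon_{l_*}^2$.

Use the Poisson blocks of Algorithm 1. For $j=1,2$, estimate $S_1,S_2$ from labeled block $j$ with the known weights. Estimate $F_1,F_2$ by the counts in outcome-free block $j$ divided by $N'$. Substitution gives independent unbiased estimates $\hat D_B^{(1)}$ and $\hat D_B^{(2)}$.

Let $R_1,R_2$ count the children in outcome-free block 3, and let $R_3$ count $B$ in outcome-free block 4. Define
$$
\hat I_B=\prod_{i=1}^3N'H(R_i),\qquad\hat\Delta_B=\hat I_B\hat D_B^{(1)}\hat D_B^{(2)}.
$$
The estimator is the sum of $\hat\Delta_B$ over all levels $l<l_*$, truncated to $[0,4]$. Overflow is handled as in Lemma 2. Boxes with $F_\wedge=0$ contribute zero to both the target and the estimator.

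*Step 3: Bias.* By Lemma 1,
$$
|E\hat\Delta_B-\Delta_B|\lesssim\frac{\Delta_B}{NmF_\wedge}\le\frac{\varepsilon_l^2}{Nm}.
$$
Since $2\gamma/q\le1/2$, the total bias is at most a constant times
$$
\varepsilon_{l_*}^2+\sum_{l<l_*}\frac{2^l\varepsilon_l^2}{Nm}\lesssim M^{-2\gamma/q}.
$$

*Step 4: Variance.* Put $F'=F+1/N$. The estimates of $S_i$ and $F_i$ are independent, with variances $O(F_i/n)$ and $O(F_i/N)$. Hence $V:=\operatorname{Var}\hat D_B^{(j)}\lesssim F_1F_2F'/n$.

The three factors of $\hat I_B$ are independent. Lemma 1 and the Efron–Stein inequality give
$$
E\hat I_B^2\lesssim\frac{512^m}{(F_1F_2F')^2},\qquad\operatorname{Var}(F_1F_2F\hat I_B)\lesssim\frac{512^m}{1+NF_\wedge}.
$$
Therefore
$$
\operatorname{Var}\hat\Delta_B=(V^2+2D_B^2V)E\hat I_B^2+D_B^4\operatorname{Var}\hat I_B\lesssim512^m\big(n^{-2}+\varepsilon_l^2F/n\big).
$$
Boxes at the same level are independent. Applying Minkowski's inequality across levels, the standard deviation of the sum is at most a constant times
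$$
512^{m/2}\big(\sqrt M/n+n^{-1/2}\big)\lesssim e^{4m}N_*^{-2\gamma/q},
$$
where we used $M\le N_*$ and $n\le N_*$.

If $N\ge N_*$, then $m=1$ and $M=N_*$, as required. Otherwise $e^{4m}\lesssim(N_*/N)^{\gamma/q}$, so the standard deviation is $O\{(NN_*)^{-\gamma/q}\}$. This is $O(M^{-2\gamma/q})$ because $M\lesssim(NN_*)^{1/2}$. ∎
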